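# Estimating the Central Subspace From Rounded Normal Predictors: Lower Bounds and a Sparse Fourier Method

Claude

*Autonomous unpublished manuscript*

Fourier methods recover the central subspace and the central mean subspace at the root-$n$ rate when the $p$ predictors are standard normal and recorded exactly. We ask how much of this can be retained when the predictors are rounded to a grid of width $h\le1$. The dimension $q<p$ is known. Risk is the worst case over regressions that have $r\ge0$ bounded derivatives and a Fourier candidate matrix whose $q$th eigenvalue exceeds a small constant. On any fixed grid, every estimator misses the root-$n$ rate outside a vanishing fraction of subspaces. If $p<2q$, the risk at most subspaces is at least of order $h^\alpha$, up to a power of $\log n$, where $\alpha$ is the minimum of $s(s+r)/(s-p+q)$ over integers $p-q<s\le q$. This exponent is optimal: at almost every subspace, a Fourier method based on sparse frequencies has risk of order at most $n^{-1/2}+h^\alpha$, up to a power of $\log(1/h)$. If $p\ge2q$, the second term becomes exponentially small in $h^{-2}$.

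KEY WORDS: Aliasing; Candidate matrix; Central mean subspace; Central subspace; Diophantine approximation; Minimax lower bound; Rounding.

## 1. INTRODUCTION

Let $Y$ be a response, $\mathbf X$ a vector of $p$ predictors, and $P_{\mathcal S}$ the orthogonal projection onto a subspace $\mathcal S$. The *central subspace* is the smallest $\mathcal S$ such that the law of $Y$ given $\mathbf X$ depends only on $P_{\mathcal S}\mathbf X$ (Cook 1998). Asking the same of the conditional mean alone gives the *central mean subspace* (Cook and Li 2002).

Zhu and Zeng (2006) used the Fourier transform to build candidate matrices whose column spaces equal these two subspaces. For normal $\mathbf X$ they estimated both matrices at the root-$n$ rate without fitting the link function. Xu, Jia, Chen, and Chen (2026) verified the construction for measurable links in single-index models. Yuan, Xu, Kpotufe, and Hsu (2023) obtained exhaustive root-$n$ estimates for other known predictor densities. The minimax lower bounds of Lin, Li, Huang, and Liu (2021) and Huang, Tian, and Lin (2023) are also of root-$n$ order when the other parameters are fixed.

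All of this work takes $\mathbf X$ to be recorded exactly. Zhu and Zeng note that their method needs continuous predictors, yet several predictors in their automobile data, such as fuel economy, are whole numbers. It is natural to hope that a correction of Sheppard's type (see Schneeweiss, Komlos, and Ahmad 2010) would extend their theorems to rounded data.

The closest earlier results encourage this hope. Carroll and Li (1992) showed that inverse regression survives measurement error. Li and Yin (2007) showed that, for normal predictors and independent normal errors, the whole central subspace is preserved after a linear adjustment. Forzani, García Arancibia, Llop, and Tomassi (2018) treated discretized predictors by maximum likelihood in a parametric latent model for $\mathbf X$ given $Y$. Manski and Tamer (2002) gave identification regions for interval-valued regressors under monotonicity. None of these gives the attainable accuracy when the link is unknown and the error is a deterministic function of $\mathbf X$, and we know of no earlier lower bound that reflects rounding in this setting.

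We show that no correction restores the root-$n$ rate on a fixed grid, uniformly over links, whatever finite degree of smoothness is assumed (Theorem 1). We then determine the cost of a fine grid at typical subspaces. When $p<2q$ it is a power of $h$, whose exact exponent is set by how closely integer vectors approach the subspace (Theorems 2 and 3). When $p\ge 2q$ it is exponentially small.

Throughout, $\mathbf X\sim \mathrm N(\mathbf 0,\mathbf I_p)$, the dimension $1\le q<p$ is known, $d=p-q$, and $0<h\le1$. The *cells* are the cubes $h\mathbf k+[0,h)^p$, $\mathbf k\in\mathbb Z^p$, and $\mathbf W$ is the center of the cell containing $\mathbf X$. We observe $n$ independent copies $(\mathbf w_l,y_l)$ of $(\mathbf W,Y)$.

Section 2 defines the risk and describes aliasing. Sections 3 and 4 give the lower bounds, and Section 5 gives the estimator. Section 6 contains examples, and Section 7 lists what remains open. All proofs are in the Appendix. We write $f$ for the standard normal density in any dimension. For $I\subset\{1,\dots,p\}$, $\mathbb R^I$ and $\mathbb Z^I$ consist of the vectors supported in $I$, and $\partial_I=\prod_{j\in I}\partial/\partial x_j$. Positive constants $c$ and $C$ may change from line to line and do not depend on $n$ or $h$ unless $h$ is declared fixed. Exponents denoted $A$ depend only on $p,q,r$.

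## 2. ROUNDING AND ALIASING

The two subspaces can be treated together. For the central mean subspace, put $\Phi(y)=y$. For the central subspace, let $\Phi(y)$ be the function $t\mapsto e^{ity}$, regarded as a unit vector in the $L^2$ space of the $\mathrm N(0,\sigma_{\rm T}^2)$ distribution. Define
$$
m(\mathbf x)=E[\Phi(Y)\mid \mathbf X=\mathbf x],\qquad \mu(\boldsymbol\omega)=E[\Phi(Y)e^{i\boldsymbol\omega\cdot\mathbf X}],\qquad F(\boldsymbol\omega)=e^{|\boldsymbol\omega|^2/2}\mu(\boldsymbol\omega).
$$
If $m$ depends only on $P_{\mathcal S}\mathbf x$, then integrating out the orthogonal component of $\mathbf X$ gives
$$
F(\boldsymbol\omega)=F(P_{\mathcal S}\boldsymbol\omega).\tag{1}
$$
A conditional version of this identity also underlies the proofs of Li and Yin (2007). By equations (8) and (16) of Zhu and Zeng (2006), their candidate matrix $\mathbf M$, that is, $\mathbf M_{\rm FMN}$ or $\mathbf M_{\rm FCN}$, satisfies
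$$
\mathbf v\cdot\mathbf M\mathbf v=\int\|\partial_{\mathbf v}F(\boldsymbol\omega)\|^2e^{-|\boldsymbol\omega|^2}K(\boldsymbol\omega)\,d\boldsymbol\omega,\tag{2}
$$
where $K$ is the $\mathrm N(\mathbf 0,\sigma_{\rm W}^2\mathbf I_p)$ density. The tuning constants $\sigma_{\rm W},\sigma_{\rm T}>0$ are fixed.

Fix an integer $r\ge0$ and a number $\lambda>0$. For a $q$-dimensional subspace $\mathcal S$, let $\mathcal P(\mathcal S)$ consist of the regressions satisfying the following conditions:

1. $E\|\Phi(Y)\|^4\le1$, and $m$ depends only on $P_{\mathcal S}\mathbf x$.
2. The derivatives of $m$ of orders $1,\dots,r$ are continuous and have operator norm at most 1. This is vacuous when $r=0$.
3. The $q$th largest eigenvalue of $\mathbf M$ is at least $\lambda$.

The target subspace of every such regression is $\mathcal S$. The lower bounds assume $\lambda\le\lambda_0$, where $\lambda_0>0$ depends only on $p,q,r,\sigma_{\rm W},\sigma_{\rm T}$. The upper bounds hold for every $\lambda>0$.

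Let $\Delta(\mathcal S,\mathcal T)=\|P_{\mathcal S}-P_{\mathcal T}\|_{\rm op}$. The risk of an estimator $\hat{\mathcal S}$ at $\mathcal S$ is
$$
R_n(\mathcal S)=\sup_{\mathcal P(\mathcal S)}E\,\Delta(\hat{\mathcal S},\mathcal S).
$$
A constant estimator has zero risk at one subspace, so no lower bound can hold at every $\mathcal S$. We measure sets of subspaces by the rotation-invariant probability $\nu$. Our lower bounds hold on sets of measure close to 1, and thus do not rely on a special alignment between the subspace and the grid.

The effect of rounding on a Fourier transform is classical in quantization theory (Widrow and Kollár 2008). We need it in the following form.

*Proposition 1.* For every regression in $\mathcal P(\mathcal S)$,
$$
E[\Phi(Y)e^{i\boldsymbol\omega\cdot\mathbf W}]=\sum_{\mathbf k\in\mathbb Z^p}a_{\mathbf k}(\boldsymbol\omega)\,\mu\Big(\boldsymbol\omega+\frac{2\pi\mathbf k}h\Big),\qquad a_{\mathbf k}(\boldsymbol\omega)=\prod_{j=1}^p\frac{\sin(h\omega_j/2)}{h\omega_j/2+\pi k_j},\tag{3}
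$$
where the factors are extended by continuity. Moreover,
$$
\|\mu(\boldsymbol\xi)\|\le C(1+|\boldsymbol\xi|)^{-r}\exp\{-\operatorname{dist}(\boldsymbol\xi,\mathcal S)^2/4\}.\tag{4}
$$

Sheppard's correction divides by $a_{\mathbf 0}$ and ignores the other terms, the *aliases*. By (4), an alias is negligible unless $\mathbf k$ lies within about $h$ of $\mathcal S$. But every subspace has infinitely many integer vectors that close to it, and the unknown link controls the corresponding terms.

## 3. LOWER BOUND ON A FIXED GRID

With exact predictors, $E[\Phi(Y)(\mathbf v\cdot\mathbf X-i\mathbf v\cdot\boldsymbol\omega)e^{i\boldsymbol\omega\cdot\mathbf X}]=0$ for all $\mathbf v\perp\mathcal S$ and all links. Such link-free moment conditions are what make the Fourier method work. The next result shows that, for almost every $\mathcal S$, rounding leaves none.

*Proposition 2.* Suppose that the coordinates of $\boldsymbol\beta\in\mathbb R^p$ are linearly independent over the rationals and that the $2^p$ sums $\sum_{j\in I}\beta_j^2$ are distinct. If $E\,\psi(\mathbf W)^2<\infty$ and $E[\psi(\mathbf W)\mid\boldsymbol\beta\cdot\mathbf X]=0$, then $\psi(\mathbf W)=0$.

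By duality, any square-integrable pattern of cell means can be approximated using a function of the single variable $\boldsymbol\beta\cdot\mathbf X$. In particular, a small rotation of the subspace can be imitated by a small change of link. The passage from such a denseness property to zero information is familiar from Chamberlain (1986).

*Theorem 1.* Let $\lambda\le\lambda_0$ and fix $h$. For every sequence of estimators and every $a<\infty$,
$$
\nu\{\mathcal S:R_n(\mathcal S)\le a\,n^{-1/2}\}\to0\qquad\text{as }n\to\infty.
$$

Theorem 1 holds for all $1\le q<p$ and all $r$, so it covers smooth single-index models.

## 4. LOWER BOUND IN TERMS OF THE GRID WIDTH

For $p<2q$, equivalently $d<q$, define
$$
\alpha=\min_{s=d+1,\dots,q}\frac{s(s+r)}{s-d}.\tag{5}
$$
When $r=0$, this equals $q^2/(2q-p)$ for $p/2<q\le 2p/3$, and $4(p-q)$ for $q\ge2p/3$.

The origin of (5) is as follows. Among integer vectors with $s>d$ nonzero coordinates, the shortest that come within $h$ of a typical subspace have length about $h^{-d/(s-d)}$. They fold frequencies of size $h^{-s/(s-d)}$ down to the origin. Averaging over a cell attenuates such a frequency by its $s$th power, and smoothness by its $r$th power.

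There is a restriction, however. The coefficient $a_{\mathbf k}(\boldsymbol\omega)$ vanishes if $\omega_j=0$ for some $j$ in the support of $\mathbf k$. Aliases with support $I$ can therefore imitate only mixed derivatives $\partial_I$. The next proposition shows that they can imitate all smooth ones. For $U(\mathbf x)=\int e^{i\boldsymbol\omega\cdot\mathbf x}\hat U(\boldsymbol\omega)\,d\boldsymbol\omega$, put
$$
\|U\|_*=\int(1+|\boldsymbol\omega|)^{s+r}|\hat U(\boldsymbol\omega)|\,d\boldsymbol\omega .
$$

*Proposition 3.* Let $d<s\le q$ and $\gamma>0$. There is a constant $C$ such that, for all $h\le1$ and $L\ge1$, the following holds on a set of subspaces $\mathcal S$ of measure at least $1-\gamma$. Let $|I|=s$, let $U$ be real with $\|U\|_*<\infty$, and put
$$
B=CL^{d(s+r)}h^{-s(s+r)/(s-d)}\|U\|_* .
$$
Then there is a real $C^r$ function $g$ of $P_{\mathcal S}\mathbf x$, bounded by $B$ together with its derivatives up to order $r$, such that every cell $Q\subset[-L,L]^p$ satisfies
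$$
\Big|\int_Q\{gf-\partial_I(Uf)\}\Big|\le 2^sBe^{-L^2/2}\int_Qf.\tag{6}
$$

To apply this, we construct for almost every subspace a link whose product with $f$ is a sum of mixed derivatives, each in at least $q$ variables. The whole effect of rotating such a link can then be hidden.

*Theorem 2.* Let $p<2q$ and $\lambda\le\lambda_0$. For every $\gamma>0$ there is $c>0$ such that, for all $n\ge2$, all $h\le1$, and every estimator,
$$
\nu\Big\{\mathcal S:R_n(\mathcal S)\ge c\big(n^{-1/2}+h^\alpha(\log n)^{-A}\big)\Big\}\ge1-\gamma .
$$

In particular, when $p<2q$ and $h$ is fixed, no polynomial rate in $n$ is attainable.

## 5. A SPARSE FOURIER METHOD

### 5.1 Sparse Frequencies

Call a vector *sparse* if it has at most $q$ nonzero coordinates. At a sparse frequency, only sparse $\mathbf k$ contribute to (3). For $|\boldsymbol\omega|\le1$, define
$$
\hat F(\boldsymbol\omega)=\frac{e^{|\boldsymbol\omega|^2/2}}{a_{\mathbf 0}(\boldsymbol\omega)}\cdot\frac1n\sum_{l=1}^n\Phi(y_l)e^{i\boldsymbol\omega\cdot\mathbf w_l}.
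$$
Let $b(\mathcal S,h)$ be the supremum of $\|E\hat F(\boldsymbol\omega)-F(\boldsymbol\omega)\|$ over $\mathcal P(\mathcal S)$ and sparse $|\boldsymbol\omega|\le1$. Say that $\mathcal S$ is in *general position* if all $q\times q$ minors of a basis matrix are nonzero. Almost every subspace has this property.

*Proposition 4.*

1. $\|E\hat F(\boldsymbol\omega)-F(\boldsymbol\omega)\|\le\sqrt p\,h$ for all $|\boldsymbol\omega|\le1$.
2. If $p\ge2q$ and $\mathcal S$ is in general position, then $b(\mathcal S,h)\le C_{\mathcal S}\exp(-c_{\mathcal S}/h^2)$.
3. If $p<2q$, then for almost every $\mathcal S$, $b(\mathcal S,h)\le C_{\mathcal S}h^\alpha\log^A(1/h)$ for all $h\le1/2$.

We must also check that sparse frequencies carry enough information. For a trial subspace $\mathcal T$ of dimension $q$, identity (1) suggests the discrepancy
$$
D(\mathcal T)=\sup\{\|F(\boldsymbol\omega)-F(\boldsymbol\omega')\|:|\boldsymbol\omega|,|\boldsymbol\omega'|\le1,\ \boldsymbol\omega-\boldsymbol\omega'\perp\mathcal T\}.
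$$
Let $D_{\rm sp}(\mathcal T)$ be the same supremum over sparse $\boldsymbol\omega$ and $\boldsymbol\omega'$.

*Proposition 5.* If $\mathcal S$ is in general position, then there is $c_{\mathcal S}>0$ such that every regression in $\mathcal P(\mathcal S)$ satisfies the following:

1. $D(\mathcal T)\ge c_{\mathcal S}\Delta(\mathcal S,\mathcal T)$ for all $\mathcal T$.
2. $D_{\rm sp}(\mathcal T)\ge c_{\mathcal S}\Delta(\mathcal S,\mathcal T)$ whenever $\Delta(\mathcal S,\mathcal T)\le c_{\mathcal S}$.

### 5.2 Algorithm

We use all frequencies to locate the subspace roughly, and sparse ones to locate it accurately.

1. Compute $\hat D$ and $\hat D_{\rm sp}$ by substituting $\hat F$ for $F$.
2. Form $\Gamma(\mathcal T)=\hat D_{\rm sp}(\mathcal T)+\max\{\hat D(\mathcal T)-2\sqrt p\,h,\,0\}$.
3. In a fixed dense sequence of subspaces, let $\hat{\mathcal S}$ be the first at which $\Gamma$ is within $n^{-1/2}$ of its infimum over the sequence.

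The procedure uses neither $r$ nor $\lambda$.

*Theorem 3.* For almost every $\mathcal S$ there are constants $C_{\mathcal S},c_{\mathcal S}>0$ such that, for all $n$ and all $h\le1/2$, this estimator satisfies
$$
R_n(\mathcal S)\le C_{\mathcal S}\times\begin{cases}n^{-1/2}+h^\alpha\log^A(1/h),&p<2q,\\[2pt] n^{-1/2}+\exp(-c_{\mathcal S}/h^2),&p\ge2q.\end{cases}
$$

Suppose that $p<2q$ and $h=n^{-t}$ with $t>0$. Theorems 2 and 3 show that the optimal rate at typical subspaces is $n^{-\min(1/2,\,t\alpha)}$, up to logarithmic factors.

## 6. EXAMPLES

*Example 1.* Take $p=10$, as in the simulations of Zhu and Zeng. For $q\le5$, the root-$n$ rate is unattainable on every fixed grid, but it is attained at almost every subspace as soon as $h^2\log n\to0$. For larger $q$, the exponent $\alpha$ is as follows.

| $q$ | 6 | 7 | 8 | 9 |
|---|---|---|---|---|
| $r=0$ | 18 | 12 | 8 | 4 |
| $r=2$ | 24 | 63/4 | 35/3 | 15/2 |

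*Example 2.* The smallest case of Theorem 2 is $p=3$, $q=2$. With $r=0$ we have $\alpha=4$. Up to logarithms, a grid of width $n^{-1/8}$ is necessary and sufficient for the root-$n$ rate at typical subspaces.

*Example 3.* Rounding error is often modeled as uniform on $[-h/2,h/2]^p$ and independent of $(\mathbf X,Y)$. In that model $E\hat F=F$. The proof of Theorem 3, using only the first part of Proposition 5, then shows that minimizing $\hat D$ gives the root-$n$ rate for every fixed $h\le1$ and every subspace in general position. The independent-error model therefore gives the wrong answer for this problem.

## 7. CONCLUSION

The root-$n$ guarantee of the Fourier method cannot be extended to a fixed grid, uniformly over links, by any estimator. On a shrinking grid, the cost of rounding at typical subspaces is exponentially small if $p\ge2q$, and has the exact exponent (5) otherwise.

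We have not determined the rate in $n$ on a fixed grid, and the logarithmic factors in Theorems 2 and 3 do not match. The upper bound assumes standard normal predictors, and its constants depend on the subspace. The estimator involves a nonconvex search, for which we do not offer an efficient algorithm.

## APPENDIX: PROOFS

### Proof of Proposition 1

The variable $e^{i\boldsymbol\omega\cdot(\mathbf W-\mathbf X)}$ is a function of $\mathbf X$ with period $h$ in each coordinate. Its Fourier coefficients are the $a_{\mathbf k}(\boldsymbol\omega)$, because
$$
\frac1h\int_0^he^{i\omega(h/2-x)-2\pi ikx/h}\,dx=\frac{\sin(h\omega/2)}{h\omega/2+\pi k}.
$$
The Fourier series converges in $L^2$ of one cell. It therefore converges in $L^2(f)$, since the suprema of $f$ over the cells are summable. Multiplying by $\Phi(Y)e^{i\boldsymbol\omega\cdot\mathbf X}$ and taking expectations gives (3).

The derivatives of $mf$ up to order $r$ have bounded $L^1$ norms, so $\|\mu(\boldsymbol\xi)\|\le C(1+|\boldsymbol\xi|)^{-r}$. By (1), $\mu(\boldsymbol\xi)=\mu(P_{\mathcal S}\boldsymbol\xi)e^{-\operatorname{dist}(\boldsymbol\xi,\mathcal S)^2/2}$. Now (4) follows from $1+|\boldsymbol\xi|\le(1+|P_{\mathcal S}\boldsymbol\xi|)(1+\operatorname{dist}(\boldsymbol\xi,\mathcal S))$.

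### Proof of Proposition 2

Here $h$ is fixed. The coordinates of $\mathbf W$ are independent, so $\psi$ has a Hoeffding (1948) decomposition $\sum_J\psi_J$. Each $\psi_J$ is square integrable, depends only on the coordinates in $J$, and has mean zero in each of them when the others are held fixed. Put
$$
\rho_J=\sum_{j\in J}\beta_j^2,\qquad H_J(\eta)=E\Big[\psi_J(\mathbf W)\exp\Big\{i\eta\sum_{j\in J}\beta_jX_j\Big\}\Big].
$$
The $H_J$ are bounded, and the hypothesis gives $\sum_JH_J(\eta)e^{\eta^2\rho_J/2}=0$ for all real $\eta$.

Suppose that $\psi\ne0$. Among the sets with $\psi_J\neq0$, let $I$ have the largest $\rho_J$. The $\rho_J$ are distinct, so
$$
|H_I(\eta)|\le Ce^{-c\eta^2}.\tag{A.1}
$$
This excludes $I=\emptyset$, for which $H_I$ would be a nonzero constant.

Regard $\psi_I$ as a function of the cell index $\mathbf k\in\mathbb Z^I$. That index has probability at least $c\exp(-3h^2|\mathbf k|^2/5)$, so square integrability gives $|\psi_I(\mathbf k)|\le C\exp(3h^2|\mathbf k|^2/10)$. Two integrations by parts give, uniformly in $k$,
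$$
i\tau\int_{hk}^{h(k+1)}e^{i\tau x}f(x)\,dx=\Big[e^{i\tau x}f(x)\Big]_{hk}^{h(k+1)}+O\big(|\tau|^{-1}e^{-h^2k^2/3}\big).
$$
Multiply these identities over $j\in I$ with $\tau=\eta\beta_j$, and sum against $\psi_I$. All series converge absolutely because $3/10<1/3$. Summation by parts yields, as $|\eta|\to\infty$,
$$
H_I(\eta)\prod_{j\in I}(i\eta\beta_j)=\sum_{\mathbf k\in\mathbb Z^I}(\nabla_I\psi_I)(\mathbf k)\,f(h\mathbf k)\,e^{i\eta h\boldsymbol\beta\cdot\mathbf k}+O(|\eta|^{-1}).
$$
Here $\nabla_I=\prod_{j\in I}\nabla_j$ and $\nabla_j\psi(\mathbf k)=\psi(\mathbf k-\mathbf e_j)-\psi(\mathbf k)$.

By (A.1), the series on the right tends to zero. Its frequencies $h\boldsymbol\beta\cdot\mathbf k$ are distinct. Multiplying by $e^{-i\eta h\boldsymbol\beta\cdot\mathbf k}$ and averaging over long intervals of $\eta$ shows that every coefficient vanishes. Thus $\nabla_I\psi_I=0$. By telescoping, for all $\mathbf k$ and $\mathbf k'$,
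$$
\sum_{J\subset I}(-1)^{|J|}\psi_I(\mathbf k'_J,\mathbf k_{I\setminus J})=0.
$$
Average over $\mathbf k'$ with the distribution of the cell index. Every term with $J\ne\emptyset$ has mean zero, which leaves $\psi_I(\mathbf k)=0$. This is a contradiction.

### Two Lemmas for the Lower Bounds

A function $g$ with $|g|\le1/2$ defines a regression with $Y\in\{-1,1\}$ and $E[Y\mid\mathbf X]=g(\mathbf X)$. A *reference link* for $\mathcal S$ is a function
$$
g=c_0f^{-1}\,\partial_{\boldsymbol\ell_1}\cdots\partial_{\boldsymbol\ell_N}\big[e^{-|P_{\mathcal S}\mathbf x|^2/2}f\big],\qquad0\le N\le\tbinom p{q-1},\tag{A.2}
$$
where $\boldsymbol\ell_1,\dots,\boldsymbol\ell_N$ are unit vectors in $\mathcal S$.

*Lemma A.1.* There are $c_0,c_1,\lambda_0>0$ with the following property. If $\lambda\le\lambda_0$, then every function of $P_{\mathcal S}\mathbf x$ within $c_1$ of a reference link in $C^r$ norm is bounded by $1/2$ and defines a member of $\mathcal P(\mathcal S)$.

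*Proof.* With $\mathbf u=P_{\mathcal S}\mathbf x$, a reference link is a nonzero polynomial in $\mathbf u$ times $e^{-|\mathbf u|^2/2}$. For small $c_0$, all reference links have $C^r$ norm at most $1/4$. Since $E[e^{itY}\mid\mathbf X]=\cos t+i g(\mathbf X)\sin t$, the two candidate matrices are fixed positive multiples of each other.

A reference link is not constant along any direction in $\mathcal S$. Hence $\partial_{\mathbf v}F\not\equiv0$ for nonzero $\mathbf v\in\mathcal S$, and by (2) the $q$th eigenvalue of $\mathbf M$ is positive. This eigenvalue is continuous in $(\mathcal S,\boldsymbol\ell_1,\dots,\boldsymbol\ell_N)$, which ranges over a compact set, so it is at least some $2\lambda_0>0$. Finally, $\mathbf M$ is a bounded quadratic function of $g$ in the supremum norm, so a small $c_1$ suffices. ∎

The risk $R_n$ is measurable. Indeed, $\mathcal P(\mathbf O\mathcal S)$ consists of the laws of $(\mathbf O\mathbf X,Y)$ for laws in $\mathcal P(\mathcal S)$, and after rounding each such law is continuous in the rotation $\mathbf O$ in total variation. Thus $R_n$ is lower semicontinuous.

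Let $\mathcal B(\mathcal S_0,\delta)$ denote a ball for $\Delta$. Its measure $v(\delta)$ does not depend on $\mathcal S_0$ and is of exact order $\delta^{qd}$ for $\delta\le1$. By Fubini's theorem, any measurable set $\mathcal A$ satisfies
$$
\nu(\mathcal A)=\int\frac{\nu(\mathcal A\cap\mathcal B(\mathcal S_0,\delta))}{v(\delta)}\,d\nu(\mathcal S_0).\tag{A.3}
$$

*Lemma A.2.* Let $\delta\le1$, let $\mathcal G$ be a measurable set of subspaces, and let $\mathbb Q$ be a law for the rounded sample. Suppose that for each $\mathcal S\in\mathcal G$, some member of $\mathcal P(\mathcal S)$ gives a sample law within $1/4$ of $\mathbb Q$ in total variation. Then, for every estimator and every $\kappa>0$,
$$
\nu\{\mathcal S\in\mathcal G:R_n(\mathcal S)\le\kappa\delta\}\le C\kappa^{qd}v(\delta).
$$

*Proof.* For $\mathcal S$ in this set, Markov's inequality gives $\mathbb Q\{\Delta(\hat{\mathcal S},\mathcal S)\le8\kappa\delta\}\ge7/8-1/4>1/2$. Any two such events intersect, so the set has diameter at most $16\kappa\delta$. ∎

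For two links $g$ and $g'$ bounded by $1/2$, Pinsker's inequality and the chi-squared bound on Kullback–Leibler divergence show that the sample laws are within
$$
\sqrt n\,\big\|E[g(\mathbf X)-g'(\mathbf X)\mid\mathbf W]\big\|_2\tag{A.4}
$$
of each other in total variation.

### Proof of Theorem 1

Almost every $\mathcal S_0$ contains a vector $\boldsymbol\beta$ as in Proposition 2. Fix such a pair. The variables $E[T(\boldsymbol\beta\cdot\mathbf X)\mid\mathbf W]$, with $T$ a finite real combination of sines and cosines of arbitrary frequencies, are dense in $L^2(\mathbf W)$. Otherwise a nonzero function orthogonal to all of them would contradict Proposition 2.

Let $g_0$ be the reference link for $\mathcal S_0$ with $N=0$. Put $\mathbf O_{\boldsymbol\theta}=\exp(\sum_{j=1}^{qd}\theta_j\mathbf A_j)$, where the $\mathbf A_j$ form an orthonormal basis of the skew-symmetric matrices that map $\mathcal S_0$ and $\mathcal S_0^\perp$ into each other. Each $\mathcal S$ near $\mathcal S_0$ equals $\mathbf O_{\boldsymbol\theta}\mathcal S_0$ for some $|\boldsymbol\theta|\le C\Delta(\mathcal S,\mathcal S_0)$.

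Let $u_j(\mathbf x)$ be the derivative of $g_0(\mathbf O_{\boldsymbol\theta}^{-1}\mathbf x)$ in $\theta_j$ at zero. Given $\epsilon>0$, choose $T_j$ with $\|E[u_j(\mathbf X)-T_j(\boldsymbol\beta\cdot\mathbf X)\mid\mathbf W]\|_2\le\epsilon$, and set
$$
g_{\boldsymbol\theta}(\mathbf x)=g_0(\mathbf O_{\boldsymbol\theta}^{-1}\mathbf x)-\sum_j\theta_jT_j(\boldsymbol\beta\cdot\mathbf O_{\boldsymbol\theta}^{-1}\mathbf x).
$$
By Lemma A.1, this defines a member of $\mathcal P(\mathbf O_{\boldsymbol\theta}\mathcal S_0)$ for small $\boldsymbol\theta$. The remainder in its first-order expansion in $\boldsymbol\theta$ is at most $C'|\boldsymbol\theta|^2(1+|\mathbf x|^2)$, with $C'$ depending on the $T_j$. Hence
$$
\|E[g_{\boldsymbol\theta}(\mathbf X)-g_0(\mathbf X)\mid\mathbf W]\|_2\le C\epsilon|\boldsymbol\theta|+CC'|\boldsymbol\theta|^2 .
$$

Fix $\kappa>0$, put $\delta=a/(\kappa\sqrt n)$, and take $\epsilon$ to be a small multiple of $\kappa/a$. By (A.4), for large $n$ Lemma A.2 applies to $\mathcal G=\mathcal B(\mathcal S_0,\delta)$, with $\mathbb Q$ the sample law under $g_0$.

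Now take $\mathcal A=\{R_n\le an^{-1/2}\}$ in (A.3). The integrand is at most 1, and its upper limit is at most $C\kappa^{qd}$ for almost every $\mathcal S_0$. Fatou's lemma gives $\limsup_n\nu(\mathcal A)\le C\kappa^{qd}$. Letting $\kappa\to0$ completes the proof.

### Proof of Proposition 3

We use Khinchine's flatness theorem (see Kannan and Lovász 1988). It states that there is a constant $w=w(s)$ with the following property: if a compact convex body in $\mathbb R^s$ contains no integer point, then for some nonzero integer vector $\mathbf z$, the function $\mathbf z\cdot\mathbf x$ varies by at most $w$ over the body.

Let $\epsilon\in(0,1)$ be a constant depending only on $p,q,r$, to be fixed in Step 3.

*Step 1: Every frequency is nearly an alias of one in $\mathcal S$.* Restrict $\mathcal S$ to a fixed compact set of subspaces in general position, of measure at least $1-\gamma/2$. General position means that $\dim(\mathcal S\cap\mathbb R^J)=\max(|J|-d,0)$ for every $J$. Thus $\mathcal V=\mathcal S\cap\mathbb R^I$ has dimension $s-d$ and lies in no coordinate hyperplane of $\mathbb R^I$, and $\mathcal S+\mathbb R^I=\mathbb R^p$. By compactness, we can choose the following:

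- a vector $\mathbf v\in\mathcal V$ with $|\mathbf v|\le C$ and $|v_j|\ge1$ for all $j\in I$;
- a linear map $\boldsymbol\omega\mapsto\mathbf y\in\mathbb R^I$ with $\boldsymbol\omega+\mathbf y\in\mathcal S$ and $|\mathbf y|\le C|\boldsymbol\omega|$.

Put $\eta=\epsilon h/L$ and $\varrho=C_1\eta^{-d/(s-d)}$ with $C_1\ge1$, and let
$$
\mathcal C=\{\mathbf x\in\mathbb R^I:|\mathbf x|\le\varrho,\ \operatorname{dist}(\mathbf x,\mathcal V)\le\eta\}.
$$
The variation of $\mathbf z\cdot\mathbf x$ over $\mathcal C$ is at least $\max(\eta|\mathbf z|,\varrho|P_{\mathcal V}\mathbf z|)$. Under $\nu$, the subspace $\mathcal V$ is uniformly distributed in $\mathbb R^I$, so $\nu\{|P_{\mathcal V}\mathbf z|\le t\}\le C(t/|\mathbf z|)^{s-d}$. The probability that some nonzero $\mathbf z\in\mathbb Z^I$ has variation at most $w$ is therefore at most
$$
C\sum_{0<|\mathbf z|\le w/\eta}(\varrho|\mathbf z|)^{-(s-d)}\le C\varrho^{-(s-d)}\eta^{-d}=CC_1^{-(s-d)} .
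$$
Take $C_1$ so large that the sum of these bounds over $I$ is at most $\gamma/2$. For the remaining subspaces, every translate of $\mathcal C$ in $\mathbb R^I$ meets $\mathbb Z^I$.

Put $\Lambda=\varrho/h+L/\epsilon$, so that $\Lambda\le CL^dh^{-s/(s-d)}$. Given $\boldsymbol\omega$, let $t=|\boldsymbol\omega+\mathbf y|+8\Lambda$. Take the first $\mathbf k\in\mathbb Z^I$, in a fixed enumeration, of the form
$$
\mathbf k=\frac h{2\pi}(\mathbf y+t\mathbf v)+\mathbf x',\qquad\mathbf x'\in\mathcal C.
$$
Define the measurable functions
$$
\boldsymbol\xi(\boldsymbol\omega)=\boldsymbol\omega+\mathbf y+t\mathbf v+\frac{2\pi}hP_{\mathcal V}\mathbf x'\in\mathcal S,\qquad \boldsymbol\zeta(\boldsymbol\omega)=\boldsymbol\xi-\boldsymbol\omega-\frac{2\pi\mathbf k}h .
$$
They satisfy
$$
|\boldsymbol\zeta|\le2\pi\epsilon/L,\qquad|\xi_j|\ge\Lambda\ge L/\epsilon\quad(j\in I),\qquad|\boldsymbol\xi|\le C\Lambda(1+|\boldsymbol\omega|).\tag{A.5}
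$$

*Step 2: An antiderivative.* For $|\tau|\ge1$, let
$$
u_\tau(x)=\tau\int_0^\tau e^{-\tau y+y^2/2-ixy}\,dy .
$$
With $G(z)=e^{i\tau z}f(z)$, we have $e^{i\tau x}f(x)u_\tau(x)=\tau\int_0^\tau G(x+iy)\,dy$ and $G(x+i\tau)=e^{-\tau^2/2}f(x)$. Hence
$$
\frac d{dx}\big[e^{i\tau x}f(x)u_\tau(x)\big]=i\tau\big(e^{i\tau x}-e^{-\tau^2/2}\big)f(x).\tag{A.6}
$$
On the range of integration, $-\tau y+y^2/2\le-|\tau y|/2$. It follows that
$$
|u_\tau^{(l)}(x)|\le C_l|\tau|^{-l}\quad(l\ge0),\qquad|u_\tau(0)-1|\le e^{-\tau^2}+\int_0^\infty\frac{z^2}{2\tau^2}e^{-z/2}dz\le\frac C{\tau^2}.\tag{A.7}
$$

*Step 3: Exact matching on the grid.* Fix a smooth $\chi$ that equals 1 on $[-1,1]^p$ and vanishes outside $[-2,2]^p$. Put
$$
e_{\boldsymbol\omega}(\mathbf x)=\chi(\mathbf x/L)\Big\{1-e^{i\boldsymbol\zeta\cdot\mathbf x}\prod_{j\in I}u_{\xi_j}(x_j)\Big\}.
$$
By (A.5) and (A.7), the function $\mathbf x\mapsto e_{\boldsymbol\omega}(L\mathbf x)$ is $O(\epsilon)$ together with its derivatives up to any fixed order, and it is supported in $[-2,2]^p$. Its norm $\|\cdot\|_*$ is therefore $O(\epsilon)$, with a constant depending only on $p,q,r$. Dilation by $L\ge1$ does not increase this norm. Fix $\epsilon$ so that $\|e_{\boldsymbol\omega}\|_*\le1/2$ for all $\boldsymbol\omega$.

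The weight in $\|\cdot\|_*$ is submultiplicative, so the operator
$$
(\mathcal EV)(\mathbf x)=\int\hat V(\boldsymbol\omega)e^{i\boldsymbol\omega\cdot\mathbf x}e_{\boldsymbol\omega}(\mathbf x)\,d\boldsymbol\omega
$$
has norm at most $1/2$. Let $V=(1-\mathcal E)^{-1}U$, so that $\|V\|_*\le2\|U\|_*$. Define
$$
U^\sharp(\mathbf x)=\int\hat V(\boldsymbol\omega)e^{i\boldsymbol\xi\cdot\mathbf x}\prod_{j\in I}u_{\xi_j}(x_j)\,d\boldsymbol\omega,\qquad g(\mathbf x)=\operatorname{Re}\int\hat V(\boldsymbol\omega)e^{i\boldsymbol\xi\cdot\mathbf x}\prod_{j\in I}(i\xi_j)\,d\boldsymbol\omega .
$$
Since $\boldsymbol\xi\in\mathcal S$, the function $g$ depends only on $P_{\mathcal S}\mathbf x$. By (A.5), $g$ and its derivatives up to order $r$ are bounded by
$$
\int|\hat V(\boldsymbol\omega)|(1+|\boldsymbol\xi|)^{s+r}d\boldsymbol\omega\le C\Lambda^{s+r}\|U\|_*\le B .
$$

Suppose that $\mathbf x\in[-L,L]^p$ and $x_j\in h\mathbb Z$ for all $j\in I$. Then $e^{2\pi i\mathbf k\cdot\mathbf x/h}=1$, and so $U^\sharp(\mathbf x)=V(\mathbf x)-\mathcal EV(\mathbf x)=U(\mathbf x)$. By the fundamental theorem of calculus, the integral of a derivative $\partial_I$ over a cell involves only the values at such points. Therefore
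$$
\int_Q\partial_I(U^\sharp f)=\int_Q\partial_I(Uf)\qquad\text{for every cell }Q\subset[-L,L]^p .
$$
Finally, (A.6) and $|\xi_j|\ge L$ give $|gf-\operatorname{Re}\partial_I(U^\sharp f)|\le2^sBe^{-L^2/2}f$ pointwise. This proves (6).

### Proof of Theorem 2

Let $s$ attain the minimum in (5), and let $L=C_2\sqrt{\log n}$ with $C_2$ a large constant. Given $\gamma'>0$, let $\mathcal G$ be the set of measure at least $1-\gamma'$ constructed in Proposition 3. It lies in a compact set of subspaces in general position that does not depend on $n$ or $h$.

For $\mathcal S\in\mathcal G$ and each $J$ with $|J|=q-1$, there is a unit vector $\boldsymbol\ell_J\in\mathcal S$ whose coordinates in $J$ vanish. It is unique up to sign, and its span depends smoothly on $\mathcal S$. Let $g_{\mathcal S}$ be the reference link (A.2) formed from all of these vectors.

The polynomial $\prod_J\boldsymbol\ell_J\cdot\boldsymbol\omega$ vanishes on every $\mathbb R^J$ with $|J|=q-1$. Each of its monomials therefore involves at least $q\ge s$ distinct variables. Expand the differential operator in (A.2), and select $s$ variables from each monomial by a fixed rule. This gives
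$$
g_{\mathcal S}f=\sum_{|I|=s}\partial_I(U_{I,\mathcal S}f).
$$
Here $U_{I,\mathcal S}$ is $e^{-|P_{\mathcal S}\mathbf x|^2/2}$ times a fixed polynomial in $\mathbf x$, $P_{\mathcal S}$, and the $\boldsymbol\ell_J$.

Fix $\mathcal S_0\in\mathcal G$ and let $\mathcal S\in\mathcal G\cap\mathcal B(\mathcal S_0,\delta)$. Choose the signs for $\mathcal S$ so that $|\boldsymbol\ell_J(\mathcal S)-\boldsymbol\ell_J(\mathcal S_0)|\le C\delta$. Put
$$
U_I(\mathbf x)=\chi(\mathbf x/L)\{U_{I,\mathcal S_0}(\mathbf x)-U_{I,\mathcal S}(\mathbf x)\}.
$$
This function is supported in $[-2L,2L]^p$, and its derivatives up to any fixed order are at most $C\delta$ times a fixed power of $L$. Hence $\|U_I\|_*\le C\delta L^A$. On $[-L,L]^p$ we have $\sum_I\partial_I(U_If)=(g_{\mathcal S_0}-g_{\mathcal S})f$.

Apply Proposition 3 to each $U_I$ to obtain functions $g_I$. Take $\delta=ch^\alpha L^{-A-d(s+r)}$, with $c$ so small that $\sum_Ig_I$ has $C^r$ norm at most $c_1$ and the corresponding bounds $B$ sum to at most 1. By Lemma A.1, $g=g_{\mathcal S}+\sum_Ig_I$ defines a member of $\mathcal P(\mathcal S)$.

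By (6), the conditional means of $g$ and $g_{\mathcal S_0}$ differ by at most $2^se^{-L^2/2}$ on every cell in $[-L,L]^p$. For large $C_2$, the two sample laws are therefore within
$$
n\big[2^se^{-L^2/2}+\Pr\{\max_j|X_j|>L-1\}\big]\le1/4
$$
of each other. Thus Lemma A.2 applies to $\mathcal G\cap\mathcal B(\mathcal S_0,\delta)$ for each $\mathcal S_0\in\mathcal G$. Using (A.3) with $\mathcal A=\mathcal G\cap\{R_n\le\kappa\delta\}$, we obtain
$$
\nu\{R_n\le\kappa\delta\}\le C\kappa^{qd}+2\gamma' .
$$

For the term $n^{-1/2}$, use the reference links with $N=0$. Those for $\mathcal S$ and $\mathcal S_0$ differ by at most $C\Delta(\mathcal S,\mathcal S_0)$ in $L^2(f)$. By (A.4), Lemma A.2 applies to every ball of radius $\delta'=cn^{-1/2}$, and (A.3) gives $\nu\{R_n\le\kappa\delta'\}\le C\kappa^{qd}$. Taking $\kappa$ and $\gamma'$ small proves the theorem.

### Proof of Proposition 4

We have $|e^{i\boldsymbol\omega\cdot\mathbf W}-e^{i\boldsymbol\omega\cdot\mathbf X}|\le\sqrt p\,h/2$ and $1-h^2/24\le a_{\mathbf 0}(\boldsymbol\omega)\le1$. The bias is therefore at most $e^{1/2}(24/23)(\sqrt p\,h/2+h^2/24)\le\sqrt p\,h$. This proves the first part.

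If $k_j\ne0$, then the $j$th factor of $a_{\mathbf k}(\boldsymbol\omega)$ is at most $h/|k_j|$ in modulus, and it vanishes when $\omega_j=0$. Proposition 1 thus gives
$$
b(\mathcal S,h)\le C\sum_{\mathbf k\ne\mathbf 0\text{ sparse}}\Big(\frac h{|\mathbf k|}\Big)^re^{-\operatorname{dist}(\mathbf k,\mathcal S)^2/h^2}\prod_{j:k_j\ne0}\frac h{|k_j|}.\tag{A.8}
$$
Group the terms by the number $s\le q$ of nonzero coordinates. If $s\le d$, general position gives $\operatorname{dist}(\mathbf k,\mathcal S)\ge c_{\mathcal S}|\mathbf k|$, so these terms sum to at most $C_{\mathcal S}\exp(-c_{\mathcal S}/h^2)$. When $p\ge2q$ there are no other terms. This proves the second part.

Now let $d<s\le q$. The sum in (A.8) is increasing in $h$, so it suffices to treat $h=2^{-l}$ for large $l$; values of $h$ bounded away from zero are covered by the first part. Under $\nu$, the ratio $\operatorname{dist}(\mathbf k,\mathcal S)^2/|\mathbf k|^2$ has the beta distribution with parameters $d/2$ and $q/2$. Hence
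$$
\nu\{\operatorname{dist}(\mathbf k,\mathcal S)\le t\}\le C(t/|\mathbf k|)^d,\qquad\int e^{-\operatorname{dist}(\mathbf k,\mathcal S)^2/h^2}d\nu\le C(h/|\mathbf k|)^d .
$$

Put $N=(hl^3)^{-d/(s-d)}$. The probability that some $\mathbf k$ with $s$ nonzero coordinates and $|\mathbf k|\le N$ lies within $hl$ of $\mathcal S$ is at most $C(hl)^dN^{s-d}\le Cl^{-2}$. If there is no such $\mathbf k$, the terms with $|\mathbf k|\le N$ sum to at most $CN^se^{-l^2}$, which is eventually smaller than any power of $h$.

Summing over dyadic shells, the terms with $|\mathbf k|>N$ have $\nu$-expectation at most
$$
Ch^{s+r+d}\sum_{|\mathbf k|>N}|\mathbf k|^{-r-d}\prod_{j:k_j\neq0}|k_j|^{-1}\le Ch^{s+r+d}N^{-r-d}\log^sN\le Ch^{s(s+r)/(s-d)}l^A .
$$
Their sum exceeds $l^2$ times this bound with probability at most $l^{-2}$. The Borel–Cantelli lemma proves the third part.

### Proof of Proposition 5

The function $F$ extends to an entire function on $\mathbb C^p$, bounded on compact sets uniformly over $\mathcal P(\mathcal S)$. We first claim that every nonempty relatively open $\mathcal U\subset\mathcal S$ satisfies
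$$
\inf_{\mathcal P(\mathcal S)}\ \inf_{\mathbf v\in\mathcal S,\,|\mathbf v|=1}\ \sup_{\boldsymbol\omega\in\mathcal U}\|\partial_{\mathbf v}F(\boldsymbol\omega)\|>0.\tag{A.9}
$$
Otherwise, take a sequence $(F_l,\mathbf v_l)$ along which the supremum tends to zero. The scalar entire functions $\Psi_l(\mathbf z)=\langle\partial_{\mathbf v_l}F_l(\mathbf z),\partial_{\mathbf v_l}F_l(\bar{\mathbf z})\rangle$ have a locally uniformly convergent subsequence, by Montel's theorem. By (1), the limit vanishes on the open set $\mathcal U+\mathcal S^\perp\subset\mathbb R^p$, and hence everywhere. For real $\boldsymbol\omega$, the Cauchy–Schwarz inequality gives $e^{-|\boldsymbol\omega|^2}\Psi_l(\boldsymbol\omega)\le1+|\boldsymbol\omega|^2$. Dominated convergence in (2) then gives $\mathbf v_l\cdot\mathbf M_l\mathbf v_l\to0$ along the subsequence. This contradicts $\mathbf v_l\cdot\mathbf M_l\mathbf v_l\ge\lambda$, and proves (A.9).

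Write $\Delta=\Delta(\mathcal S,\mathcal T)$, and allow constants to depend on $\mathcal S$.

For the first part, choose a unit vector $\mathbf z\perp\mathcal T$ with $|P_{\mathcal S}\mathbf z|=\Delta$. By (A.9), some $|\boldsymbol\omega|<1/2$ has $\|\partial_{P_{\mathcal S}\mathbf z}F(\boldsymbol\omega)\|\ge c\Delta$. By (1) and Taylor's theorem,
$$
\|F(\boldsymbol\omega)-F(\boldsymbol\omega-t\mathbf z)\|\ge ct\Delta-Ct^2\Delta^2\qquad(0<t\le1/2).
$$
A small constant $t$ gives the result.

For the second part, let $I=\{1,\dots,q\}$. Every $\mathcal T$ near $\mathcal S$ is in general position. For each $j>q$ there is then a unique $\mathbf z_j\perp\mathcal T$ that is supported in $I\cup\{j\}$ and has first coordinate 1, and its $j$th coordinate is nonzero. These vectors form a basis of $\mathcal T^\perp$ that depends continuously on $\mathcal T$. Hence $|\mathbf z_j|\le C$, and some $j$ satisfies $c\Delta\le|P_{\mathcal S}\mathbf z_j|\le C\Delta$.

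Let $\boldsymbol\omega\in\mathbb R^I$ satisfy $|\boldsymbol\omega|<t$ and $\omega_1>t/2$, where $t$ is a small constant. Then $\boldsymbol\omega$ and $\boldsymbol\omega'=\boldsymbol\omega-\omega_1\mathbf z_j$ are sparse, lie in the unit ball, and differ by a vector orthogonal to $\mathcal T$. Moreover,
$$
\|F(\boldsymbol\omega)-F(\boldsymbol\omega')\|\ge\frac t2\|\partial_{P_{\mathcal S}\mathbf z_j}F(P_{\mathcal S}\boldsymbol\omega)\|-C\Delta^2 .
$$
By general position, $P_{\mathcal S}$ maps $\mathbb R^I$ onto $\mathcal S$. So $P_{\mathcal S}\boldsymbol\omega$ ranges over an open subset of $\mathcal S$ that does not depend on $\mathcal T$. Now (A.9) gives $D_{\rm sp}(\mathcal T)\ge c\Delta-C\Delta^2$, as required.

### Proof of Theorem 3

Let $Z=\sup_{|\boldsymbol\omega|\le1}\|\hat F(\boldsymbol\omega)-E\hat F(\boldsymbol\omega)\|$. The function $\hat F$ is an average of independent elements of the Hilbert–Sobolev space of order $p$ on the unit ball. Their second moments are at most $CE[\|\Phi(Y)\|^2(1+|\mathbf W|)^{2p}]\le C$. Sobolev embedding gives $EZ\le Cn^{-1/2}$.

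Write $b=b(\mathcal S,h)$. By (1), $D_{\rm sp}(\mathcal T)\le D(\mathcal T)\le C\Delta(\mathcal S,\mathcal T)$. By the definition of $b$ and the first part of Proposition 4,
$$
|\hat D_{\rm sp}-D_{\rm sp}|\le2Z+2b,\qquad|\hat D-D|\le2Z+2\sqrt p\,h .
$$
Letting $\mathcal T\to\mathcal S$ within the dense sequence shows that $\Gamma(\hat{\mathcal S})\le4Z+2b+n^{-1/2}$. With $\varepsilon=6Z+4b+n^{-1/2}$, we obtain
$$
D_{\rm sp}(\hat{\mathcal S})\le\varepsilon,\qquad D(\hat{\mathcal S})\le\varepsilon+4\sqrt p\,h .
$$

Let $c_{\mathcal S}$ be the constant in Proposition 5, and suppose that $4\sqrt p\,h\le c_{\mathcal S}^2/2$. If $\varepsilon\le c_{\mathcal S}^2/2$, the first part of that proposition gives $\Delta(\hat{\mathcal S},\mathcal S)\le c_{\mathcal S}$, and the second part then gives $\Delta(\hat{\mathcal S},\mathcal S)\le\varepsilon/c_{\mathcal S}$. Otherwise, $\Delta(\hat{\mathcal S},\mathcal S)\le1\le2\varepsilon/c_{\mathcal S}^2$. Taking expectations gives $R_n(\mathcal S)\le C_{\mathcal S}(n^{-1/2}+b)$, and Proposition 4 bounds $b$. For the remaining values of $h\le1/2$, the claim follows from $\Delta\le1$ by enlarging $C_{\mathcal S}$.

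## REFERENCES

Carroll, R. J., and Li, K. C. (1992), "Measurement Error Regression With Unknown Link: Dimension Reduction and Data Visualization," *Journal of the American Statistical Association*, 87, 1040–1050.

Chamberlain, G. (1986), "Asymptotic Efficiency in Semi-Parametric Models With Censoring," *Journal of Econometrics*, 32, 189–218.

Cook, R. D. (1998), *Regression Graphics*, New York: Wiley.

Cook, R. D., and Li, B. (2002), "Dimension Reduction for Conditional Mean in Regression," *The Annals of Statistics*, 30, 455–474.

Forzani, L., García Arancibia, R., Llop, P., and Tomassi, D. (2018), "Supervised Dimension Reduction for Ordinal Predictors," *Computational Statistics & Data Analysis*, 125, 136–155.

Hoeffding, W. (1948), "A Class of Statistics With Asymptotically Normal Distribution," *The Annals of Mathematical Statistics*, 19, 293–325.

Huang, D., Tian, S., and Lin, Q. (2023), "On the Structural Dimension of Sliced Inverse Regression," arXiv:2305.04340.

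Kannan, R., and Lovász, L. (1988), "Covering Minima and Lattice-Point-Free Convex Bodies," *Annals of Mathematics*, 128, 577–602.

Li, B., and Yin, X. (2007), "On Surrogate Dimension Reduction for Measurement Error Regression: An Invariance Law," *The Annals of Statistics*, 35, 2143–2172.

Lin, Q., Li, X., Huang, D., and Liu, J. S. (2021), "On the Optimality of Sliced Inverse Regression in High Dimensions," *The Annals of Statistics*, 49, 1–20.

Manski, C. F., and Tamer, E. (2002), "Inference on Regressions With Interval Data on a Regressor or Outcome," *Econometrica*, 70, 519–546.

Schneeweiss, H., Komlos, J., and Ahmad, A. S. (2010), "Symmetric and Asymmetric Rounding: A Review and Some New Results," *AStA Advances in Statistical Analysis*, 94, 247–271.

Widrow, B., and Kollár, I. (2008), *Quantization Noise*, Cambridge: Cambridge University Press.

Xu, J., Jia, Y., Chen, Y., and Chen, X. (2026), "Finite-Smoothing Efficiency and Inference in Single-Index Models," arXiv:2611.22384.

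Yuan, G., Xu, M., Kpotufe, S., and Hsu, D. (2023), "Efficient Estimation of the Central Mean Subspace via Smoothed Gradient Outer Products," arXiv:2312.15469.

Zhu, Y., and Zeng, P. (2006), "Fourier Methods for Estimating the Central Subspace and the Central Mean Subspace in Regression," *Journal of the American Statistical Association*, 101, 1638–1651.
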